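# Selecting Independent Workers for a Known Submodular Utility with $(1-1/e)$-Regret $O(K\log^5 2b)$

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsourcing platform recruits at most $b$ of $K$ workers for each of $n$ tasks and observes only the recruits' performance. Yang et al. bounded the $(1-1/e)$-regret of their UCBG algorithm by $Kb^{4/3}\log n$ times a gap-dependent factor, plus $O(Kb)$. We assume that performances are independent, with unknown stationary distributions. The utility is known, monotone submodular in the recruited set, nondecreasing in performance, and at most one for a single worker. When all tasks share one utility, our polynomial-time algorithm has expected regret $O(K\log^5 2b)$ for every $n$. For a sequence of utilities fixed in advance, its regret is $O(K\log^4 2b\,\log 2n)$. Neither bound involves a gap. If $K\ge 8b$, every algorithm has worst-case regret $\Omega(K)$, so the first bound is optimal up to a power of $\log 2b$. The algorithm learns only a few randomly chosen workers accurately and deliberately undervalues the rest.

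**Index Terms**—Crowdsourcing, worker selection, submodular utility, semi-bandit feedback, approximation regret.

## I. INTRODUCTION

A crowdsourcing platform learns how well a worker performs only by hiring that worker. Contributions also overlap, so the value of a team is submodular. Yang et al. [1] formulated this selection problem for a Fog platform with $K$ workers and a budget of $b$ workers per task. They measured regret against $1-1/e$ times the utility of the best fixed team. Their UCBG algorithm applies the greedy rule to upper confidence bounds, and their main theorem [1, Theorem 2 and Eq. (28)] gives

$$R(n)\le 32\mu^2Kb^{4/3}\frac{R_{\max}}{R_{\min}^2}\log n+\frac{\pi^2}{3}Kb+K. \tag{1}$$

Here $\mu$ scales the confidence width, and $R_{\min},R_{\max}$ are the extreme per-task regrets.

The dependence on $n$ and on gaps can be removed, because the greedy ratio $1-(1-1/b)^b$ exceeds $1-1/e$ by order $1/b$. Quinn and Aggarwal [2] recently obtained regret $O((K-b)b^3)$ for rewards in $[0,1]$. The polynomial dependence on $b$ is a separate obstacle. Testing a worker to accuracy $\epsilon$ costs about $1/\epsilon$ in regret, so testing everyone to accuracy $1/b$ costs about $Kb$.

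We avoid this cost by testing only about an $\epsilon$ fraction of the workers to accuracy $\epsilon$, at all scales at once. A member of the optimal team who leads by a margin $\epsilon$ is then usually overlooked, which causes a loss proportional to $\epsilon$. With probability proportional to $\epsilon$, however, that worker is recruited. This improves the guarantee of every later greedy step, and we prove that the improvement pays for the loss.

Our results concern independent workers and known utilities that are monotone submodular, nondecreasing in performance, and at most one on singletons.

1) We give a polynomial-time algorithm with regret $O(K\log^5 2b)$, uniformly in $n$, when all tasks have the same utility. As $b$ grows, this is of lower order than even the constant term of (1).

2) For any sequence of utilities fixed in advance, the same algorithm has regret $O(K\log^4 2b\,\log 2n)$.

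3) For $K\ge8b$, we prove a worst-case lower bound of $\Omega(K)$ for all algorithms. If moreover $b$ is large and divides $K$, UCBG can incur regret $\Omega(Kb)$. Our rate therefore cannot come from a sharper analysis of UCBG.

Section II reviews earlier work and Section III states the model. Section IV develops the algorithm, which Section V analyzes. Section VI contains the lower bounds, and Section VII concludes.

## II. RELATED WORK

### A. Regret Bounds for Worker Selection

For rewards that are monotone and Lipschitz in the mean performances, Wang and Chen [3] obtain approximation regret $O(Kb\log n/\Delta)$, where $\Delta$ is the smallest positive gap. Liu et al. [4] reduce the factor $b$ under variance-based smoothness conditions. Chen et al. [5] treat rewards that depend on the realized outcomes of independent arms, which is the model we adopt. In a more general framework, Hu and Ghuge [6] obtain $\tilde O(G\sqrt{Kn})$ for rewards of range $G$. All of these bounds grow with $n$.

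Nikolaou and Terzi [7] use the surplus of the greedy ratio to obtain regret $O(b\sqrt{Kn\log(K/b)})$. The $O((K-b)b^3)$ bound of [2, Theorem 5.4] is the best horizon-free guarantee we know that applies to our model. Both results take total rewards in $[0,1]$, a normalization that ours includes. Both also allow adversarial rewards and observe only the team's total reward. We improve on them for independent workers with individual feedback, and make no claim in their harder setting.

### B. Algorithmic Ingredients

Assigning a separate learner to each greedy step is due to Streeter and Golovin [8]. Random candidate pools appear in stochastic greedy [9] and in many-armed bandits [10]. Random multiplicative discounts are used in online matching [11], and a fictitious maximal observation is used in [12]. It is classical that the greedy guarantee improves when greedy picks optimal elements [13]. Like [2] and [7], we also spend the $1/b$ surplus.

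Our contribution is to tie each worker's statistical accuracy to a random discount, and to pay for the resulting errors with the chance of recruiting an optimal worker.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Worker Model

Let $\mathcal W=\{1,\dots,K\}$ and $1\le b\le K$. Worker $k$ has performance $\pi_{i,k}\in[0,1]$ on task $i$. Its distribution $D_k$ is unknown and arbitrary. Performances are independent across workers and tasks.

### B. Platform Utility

A team $\mathcal S$ earns $v_i(\mathcal S,\pi_i)$ on task $i$, a measurable function of its members' performances. We assume throughout:

- **(A1)** For every $\pi$, the set function $v_i(\cdot,\pi)$ is monotone and submodular, with $v_i(\emptyset,\pi)=0$ and $v_i(\{k\},\pi)\le1$.
- **(A2)** The value $v_i(\mathcal S,\pi)$ is nondecreasing in each $\pi_k$.

For example, the review utility [1, Eq. (29)] qualifies when lengths are scaled to $[0,1]$ and each business's reviews are ranked longest first.

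The functions $v_1,v_2,\dots$ are fixed in advance, and the platform can evaluate $v_i$ when task $i$ arrives. Write $f_i(\mathcal S)=\mathbb E[v_i(\mathcal S,\pi_i)]$.

### C. Problem Formulation

The platform selects $\mathcal S_i$ with $|\mathcal S_i|\le b$ and then observes $\pi_{i,k}$ for $k\in\mathcal S_i$. As in [1, Eq. (4)], the regret is

$$R(n)=\Big(1-\frac1e\Big)\max_{|\mathcal S|\le b}\sum_{i=1}^nf_i(\mathcal S)-\sum_{i=1}^n\mathbb E[f_i(\mathcal S_i)]. \tag{2}$$

The analysis in [1] uses a Lipschitz dependence on mean performance and does not state independence. Our hypotheses thus differ from theirs: we require independence but no continuity. Remark 2 treats utilities defined through means.

## IV. ONLINE LEARNING ALGORITHM FOR WORKER SELECTION

### A. Static Selection with Random Discounts

We first study one greedy step with known marginal values. For $\theta>0$, let

$$\varphi_\theta(y)=\min\{y,(y+\theta)/2\}.$$

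This function is increasing, concave and 1-Lipschitz in $y$, vanishes at zero, and is nondecreasing in $\theta$. The next theorem bounds the loss from discounting by the chance that a designated worker wins with a margin.

**Theorem 1.** *Let $g_1,\dots,g_K\ge0$ and $c\in(0,1]$, and let $\epsilon_1,\dots,\epsilon_K$ be independent exponential variables of rate $\kappa$. With an empty maximum equal to zero, define*

$$J=\max_k(1-2\epsilon_k)_+g_k,\qquad \mathcal E_o=\Big\{c(1-3\epsilon_o)g_o>\max_{k\ne o}(1-\epsilon_k)_+g_k\Big\}.$$

*If $\mathcal A\ne\emptyset$, $\sum_{o\in\mathcal A}g_o\ge\Delta$ and $0<\theta\le\Delta/|\mathcal A|$, then*

$$\mathbb E[\varphi_\theta(J)]+\frac{24\theta}{\kappa\Delta}\sum_{o\in\mathcal A}g_o\,\mathbb P(\mathcal E_o)\ge c\theta. \tag{3}$$

*Proof.* Put

$$h(y)=\kappa\sum_{k:g_k>0}(1-y/g_k)_+,\qquad H(x)=\int_0^xe^{-h(y)}\,dy.$$

The function $h$ is convex, nonincreasing and eventually zero. Hence $H$ is convex and increasing, with $H(0)=0$. Also $\mathbb P(J\le y)=e^{-h(y)/2}$ for $y\ge0$.

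Suppose $g_o>0$, condition on $\epsilon_o=\epsilon<1/3$, and set $y=c(1-3\epsilon)g_o$. The conditional probability of $\mathcal E_o$ is $e^{-h(y)+\kappa(1-y/g_o)}\ge e^{-h(y)+\kappa\epsilon}$. Integrating against $\kappa e^{-\kappa\epsilon}d\epsilon$ gives $g_o\mathbb P(\mathcal E_o)\ge\kappa H(cg_o)/3$, which also holds if $g_o=0$. By Jensen's inequality and the monotonicity of $H(x)/x$,

$$\sum_{o\in\mathcal A}g_o\mathbb P(\mathcal E_o)\ge\frac{\kappa|\mathcal A|}{3}H\Big(\frac{c\Delta}{|\mathcal A|}\Big)\ge\frac{\kappa\Delta}{3\theta}H(c\theta).$$

It now suffices to prove $\mathbb E[\varphi_x(J)]\ge x-8H(x)$ for $x=c\theta$. We have

$$\mathbb E[\varphi_x(J)]=x-\int_0^xe^{-h(y)/2}dy+\frac12\int_x^\infty\big(1-e^{-h(y)/2}\big)dy.$$

Let $a=h(x)/2$. If $a\le\ln4$, convexity gives $e^{-h(y)/2}\le4e^{-h((x+y)/2)}$, so the first integral is at most $8H(x)$.

If $a>\ln4$, take a supporting line $h(y)/2\ge a-s(y-x)$, where necessarily $s>0$. The first integral is at most $e^{-a}/s$. The second is at least $(a-1+e^{-a})/s\ge2e^{-a}/s$. Thus $\mathbb E[\varphi_x(J)]\ge x$. $\square$

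### B. Online Learning with Random Accuracy

Given records $Y_1,\dots,Y_N$ of a worker, we estimate its distribution by adding fictitious records of value one, with total weight $m$. Writing $Q(\phi)$ for the mean of $\phi$ under $Q$, the estimate is

$$Q_N(\phi)=\frac{m\phi(1)+\sum_{l=1}^N\phi(Y_l)}{m+N}. \tag{4}$$

Let $\mathcal M$ be the class of nondecreasing functions from $[0,1]$ to $[0,1]$. Appendix A proves the following bounds.

**Lemma 1.** *Let $Y_1,Y_2,\dots$ be independent with law $D$ on $[0,1]$. Let $0<\gamma\le1/2$ and $\gamma m\ge3$.*

*(a) For each fixed $\phi\in\mathcal M$, with probability at least $1-e^{-\gamma m}$ we have $Q_N(\phi)\ge(1-\gamma)D(\phi)$ for all $N\ge0$.*

*(b) Let $\xi_N$ be the least nonnegative number such that, for all $\phi\in\mathcal M$,*

$$(1-\gamma)Q_N(\phi)\le D(\phi)+\xi_N/2,\qquad(1-\gamma)D(\phi)\le Q_N(\phi)+\xi_N/2.$$

*Then $(\mathbb E\xi_N^2)^{1/2}\le4m/(N+1)$. Moreover, $|Q_N(\phi)-D(\phi)|\le2\gamma Q_N(\phi)+\xi_N$ for all $\phi\in\mathcal M$.*

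The algorithm fills $b$ slots in order, and each slot keeps its own records. Set

$$\eta=\frac1{100b},\qquad L=\ln\frac1\eta,\qquad\kappa_t=\frac{6144}{b-t+1}.$$

---

**Algorithm 1** RDG: Randomly Discounted Greedy

**Initialization.** For every slot $t$ and worker $k$, independently draw an exponential variable $\epsilon_{t,k}$ of rate $\kappa_t$. These discounts are never redrawn. Set

$$\mathcal W_t=\{k:\epsilon_{t,k}<1/2\},\qquad\gamma_{t,k}=\frac{\epsilon_{t,k}+\eta}{10},\qquad m_{t,k}=\frac L{\gamma_{t,k}}.$$

**For each task $i$:**

1. Let $Q_{t,k}$ be the estimate (4) formed from slot $t$'s records of worker $k$, with $m=m_{t,k}$. Set $\mathcal P_0=\emptyset$.
2. For $t=1,\dots,b$:
   - For $k\notin\mathcal P_{t-1}$, let $\phi_{t,k}(x)$ be the expected increase in $v_i$ when $k$ joins $\mathcal P_{t-1}$ with performance $x$. In this expectation, the earlier recruits $k_s$ perform independently with laws $Q_{s,k_s}$.
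   - Recruit $k_t\in\mathcal W_t\setminus\mathcal P_{t-1}$ with the largest *score* $(1-16\gamma_{t,k})Q_{t,k}(\phi_{t,k})$, and set $\mathcal P_t=\mathcal P_{t-1}\cup\{k_t\}$. If there is no candidate, the slot is idle and $\mathcal P_t=\mathcal P_{t-1}$.
3. Assign the task to $\mathcal S_i=\mathcal P_b$. Add each $\pi_{i,k_t}$ to the records of slot $t$ only.

---

By (A1) and (A2), $\phi_{t,k}\in\mathcal M$. Every $k\in\mathcal W_t$ satisfies $16\gamma_{t,k}<1$ and the hypotheses of Lemma 1.

Each slot estimates its scores from $(Kb^2i^2)^2$ simulated performances of the earlier recruits, using its own random bits. Each simulation gives an unbiased estimate in $[0,1]$, so each score has mean absolute error at most $1/(2Kb^2i^2)$. Let $z_{i,t}$ be the amount by which the recruit's exact score falls short of the largest exact score. It is at most twice the largest error, so

$$\mathbb E[z_{i,t}]\le1/(b^2i^2). \tag{5}$$

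## V. THEORETICAL REGRET ANALYSIS

**Theorem 2.** *Suppose that performances are independent as in Section III, and that the utilities are fixed in advance and satisfy (A1) and (A2). There is an absolute constant $C$ such that, for all $1\le b\le K$ and $n\ge1$, RDG satisfies*

$$R(n)\le CK\ln^4(2b)\ln(2n).$$

*If all tasks have the same utility function, then*

$$R(n)\le CK\ln^5(2b).$$

*Proof.* Fix $n$, and let $\mathcal O$ attain the maximum in (2). By monotonicity we may take $|\mathcal O|=b$. Define

$$\omega_t=\frac{b-t+1}{32b},\qquad\epsilon_t^*=\min_{o\in\mathcal O}\epsilon_{t,o},\qquad B_{t,k}=4+\mathbb 1_{\{k\notin\mathcal O\}}\frac{\omega_t}{\epsilon^*_t+\eta}.$$

Note that $\omega_t\kappa_tb=192$ and $B_{t,k}\le8b$.

*1) Independence between slots:* Give each pair $(t,k)$ its own infinite sequence of independent samples from $D_k$. Slot $t$ reads the next entry whenever it recruits $k$. A worker is recruited at most once per task, so this leaves the joint law of the selections unchanged. For $k\in\mathcal W_t$, let $\xi_{t,k,N}$ be the variable of Lemma 1(b) for the first $N$ entries.

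Let $\mathcal G_t$ be generated by the discounts, sequences and random bits of slots $1,\dots,t$. No slot consults a later slot. By induction, everything that slots $1,\dots,t$ do on all tasks is $\mathcal G_t$-measurable. The discounts, sequences and bits of slot $t$ are mutually independent and independent of $\mathcal G_{t-1}$.

*2) Estimated and true utility:* Fix a task and omit its index. Put $F=f(\mathcal O)$ and $M=\max_{|\mathcal S|\le b}f(\mathcal S)$. Let $g_{t,k}=D_k(\phi_{t,k})$ for $k\notin\mathcal P_{t-1}$, and $g_{t,k}=0$ otherwise. Submodularity gives $g_{t,k}\le f(\{k\})\le M$.

Write $\gamma_t,B_t,\xi_t$ for the quantities attached to the recruit $k_t$ and its current records. Let $\hat g_t=Q_{t,k_t}(\phi_{t,k_t})$ and $I_t=\mathbb 1_{\{k_t\in\mathcal O\}}$. For an idle slot, set $B_t=4$ and set the other quantities, including $z_t$, to zero.

Consider any team containing $\mathcal P_t$, with all members performing under their true laws. Replace $D_{k_s}$ by $Q_{s,k_s}$ for $s=1,\dots,t$ in order. Replacement $s$ changes the expected utility by $Q_{s,k_s}(\psi)-D_{k_s}(\psi)$, where $\psi\in\mathcal M$ is the expected marginal value of $k_s$ to the rest of the team. The earlier recruits already have their estimated laws, so $\psi\le\phi_{s,k_s}$ by submodularity. By Lemma 1(b), the change has absolute value at most $2\gamma_s\hat g_s+\xi_s$.

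Under the estimated laws, $\mathcal P_t$ has expected utility $\sum_{s\le t}\hat g_s$. Apply the replacement argument to $\mathcal P_t$ and to $\mathcal P_t\cup\mathcal O$, and use monotonicity and submodularity. This gives

$$f(\mathcal P_t)\ge\sum_{s\le t}\big[(1-2\gamma_s)\hat g_s-\xi_s\big], \tag{6}$$

$$F\le\sum_{s\le t}\big[(1+2\gamma_s)\hat g_s+\xi_s\big]+\sum_{o\in\mathcal O\setminus\mathcal P_t}g_{t+1,o}\qquad(t<b). \tag{7}$$

We truncate the errors at $M$ by defining

$$\chi_t=\min\{\xi_t+z_t,M\},\qquad a_t=\hat g_t\mathbb 1_{\{\chi_t<M\}},\qquad\lambda_t=(1-16\gamma_t)a_t,$$

$$\Delta_t=F-\sum_{s\le t}\big[(1+2\gamma_s)a_s+\chi_s\big],\qquad\rho_t=\sum_{s\le t}4\gamma_sa_s.$$

Let $T$ be the first $t\ge0$ with $\Delta_t\le0$, or $b$ if there is none. It is a stopping time for $(\mathcal G_t)$. Since $\chi_t=M$ forces $\Delta_t\le0$, no truncation occurs before slot $T$. Hence (7) yields

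$$\sum_{o\in\mathcal O\setminus\mathcal P_{t-1}}g_{t,o}\ge\Delta_{t-1}>0\qquad(1\le t\le T). \tag{8}$$

Use (6) at $T$, or at $T-1$ if slot $T$ is truncated. It gives $f(\mathcal P_b)\ge\sum_{t\le T}[(1-2\gamma_t)a_t-\chi_t]$, that is,

$$F-f(\mathcal P_b)\le\rho_T+\Delta_T+2\sum_{t\le T}\chi_t. \tag{9}$$

Let $j_t=|\mathcal O\cap\mathcal P_t|$. The following online form of Theorem 1 is proved in Appendix B.

**Lemma 2.** *On $\{T\ge t\}$, with $\theta=\Delta_{t-1}(b+j_{t-1})/b^2$,*

$$\mathbb E\big[\varphi_\theta(\lambda_t)+\omega_t\lambda_tI_t+(B_t-2)\chi_t\mid\mathcal G_{t-1}\big]\ge(1-6\eta)\theta.$$

*3) A potential that rewards optimal recruits:* Set

$$\beta=1-\frac1b\Big(1-\frac1{10b}\Big),\qquad w=1-\frac1{2b^2},\qquad V_t(j)=(\beta w^j)^{b-t},$$

and let $\Psi_t=\rho_t+V_t(j_t)\Delta_t$. For $t\ge1$ and $j\le t$, we have $j(b-t)\le b^2/4$, so

$$1\ge V_t(j)\ge e^{-1}\cdot\tfrac78>\tfrac14.$$

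Work on $\{T\ge t\}$. Abbreviate $\Delta=\Delta_{t-1}$, $j=j_{t-1}$ and $d=1-w^{b-t}$. Since $4\gamma_ta_t\le16\gamma_ta_tV_t(j_t)$,

$$\Psi_t\le\rho_{t-1}+V_t(j_t)(\Delta-\lambda_t)=\rho_{t-1}+V_t(j)(\Delta-G_t), \tag{10}$$

where $G_t=\lambda_t+dI_t(\Delta-\lambda_t)$. We claim that

$$G_t\ge\Big(1-\frac1{32b}\Big)\big[\varphi_\theta(\lambda_t)+\omega_t\lambda_tI_t\big]. \tag{11}$$

For $t=b$, this follows from $G_b=\lambda_b$ and $\omega_b=1/(32b)$.

For $t<b$, we have $j\le b-2$, so $\theta\le\Delta/(b-j)\le\Delta/2$. Also $(b-t)/(4b^2)\le d\le(b-t)/(2b^2)$. Thus $\sigma=d\Delta/\theta$ satisfies

$$2\omega_t\le\frac{b-t}{8b}\le\sigma\le\frac12,\qquad d(\Delta-\lambda_t)\ge\sigma(\theta-\lambda_t/2).$$

Consequently,

$$G_t\ge\lambda_t+\sigma I_t(\theta-\lambda_t)+\tfrac12\sigma\lambda_tI_t\ge\varphi_\theta(\lambda_t)+\omega_t\lambda_tI_t,$$

which proves (11).

Since $1/(32b)+6\eta\le1/(10b)$, Lemma 2 and (11) give

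$$\mathbb E[G_t+(B_t-2)\chi_t\mid\mathcal G_{t-1}]\ge\Big(1-\frac1{10b}\Big)\theta.$$

Furthermore,

$$\Delta-\Big(1-\frac1{10b}\Big)\theta\le\Delta\Big(\beta-\frac j{2b^2}\Big)\le\Delta\beta w^j.$$

Substituting into (10), we obtain on $\{T\ge t\}$

$$\mathbb E[\Psi_t-\Psi_{t-1}\mid\mathcal G_{t-1}]\le\mathbb E[(B_t-2)\chi_t\mid\mathcal G_{t-1}]. \tag{12}$$

Either $\Delta_T\le0$ or $V_T(j_T)=1$, so $\rho_T+\Delta_T\le\Psi_T$. Also $\Psi_0=\beta^bF$. The inequality $\ln(1-y)\le-y-y^2/2$ gives $\beta^b\le e^{-1-0.3/b}\le1/e-1/(12b)$. Summing (12) up to $T$ and using (9), we conclude that

$$\Big(1-\frac1e\Big)F-\mathbb E[f(\mathcal P_b)]\le\sum_{t=1}^b\mathbb E\Big[B_t\chi_t-\frac F{12b^2}\Big]. \tag{13}$$

*4) Summation over tasks:* Define

$$\Lambda=\mathbb E\sum_{t=1}^b\sum_{k\in\mathcal W_t}B_{t,k}m_{t,k}.$$

The variable $B_{t,k}$ is independent of $\epsilon_{t,k}$: it is constant if $k\in\mathcal O$, and otherwise it depends only on the discounts of $\mathcal O$. The densities of $\epsilon_{t,k}$ and $\epsilon_t^*$ are at most $\kappa_t$ and $b\kappa_t$. Since $\int_0^{1/2}(x+\eta)^{-1}dx\le L$,

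$$\mathbb E[m_{t,k}\mathbb 1_{\{k\in\mathcal W_t\}}]\le10\kappa_tL^2,\qquad\mathbb E[B_{t,k}]\le5+192L.$$

As $\sum_t\kappa_t=O(L)$, it follows that $\Lambda=O(KL^4)$.

Now sum (13) over tasks, using $\chi_t\le\min\{\xi_t,M\}+z_t$. By (5) and $B_t\le8b$, the terms $z_{i,t}$ contribute at most $14$. Each variable $\xi_{t,k,N}$ occurs at most once, because a recruitment adds a record. Conditioning on the discounts and applying Lemma 1(b) gives

$$R(n)\le4(1+\ln n)\Lambda+14.$$

This is the first bound.

If all tasks have the same utility, then $M=F$ on every task, and we may assume $F>0$. From $B_t\le8b$ and $x-y\le x^2/(4y)$ for $y>0$,

$$B_t\min\{\xi_t,F\}-\frac F{12b^2}\le B_t\min\Big\{F,\ \xi_t,\ \frac{24b^3\xi_t^2}F\Big\}.$$

Fix $(t,k)$, condition on the discounts, and put $A=4m_{t,k}$. By Lemma 1(b), the expected sum of the last minimum over all $N\ge0$ is at most

$$\int_0^\infty\min\Big\{F,\frac Ax,\frac{24b^3A^2}{Fx^2}\Big\}dx=A\big(2+\ln(24b^3)\big).$$

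Therefore $R(n)\le4\big(2+\ln(24b^3)\big)\Lambda+14=O(K\ln^52b)$. $\square$

**Remark 1.** *RDG handles task $i$ with $\mathrm{poly}(K,i)$ operations and utility evaluations.*

Each estimate has at most $i$ atoms, and the number of simulations is polynomial. The algorithm needs neither the horizon nor the optimal value. The constants are large and have not been optimized.

**Remark 2.** *For independent workers, Theorem 2 also holds when $f_i(\mathcal S)=v_i(\mathcal S,\mathbb E\pi_i)$, provided $v_i$ is additionally concave and 1-Lipschitz in each performance.*

When evaluating utilities, replace each law by the point mass at its mean. Every marginal function $\phi$ is then nonnegative, nondecreasing, concave and 1-Lipschitz. For $s\ge0$, the inequality $(1-\gamma)x\le y+s$ therefore implies $(1-\gamma)\phi(x)\le\phi(y)+s$. So Lemma 1 for the identity function supplies the same inequalities for every marginal function, and the rest of the proof is unchanged.

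## VI. PERFORMANCE EVALUATION

We evaluate the guarantee analytically, against all algorithms and then against UCBG. Both instances below use a single utility and satisfy the assumptions of Section III.

### A. Comparison with Arbitrary Algorithms

**Theorem 3.** *If $K\ge8b$ and $n\ge K/(8b)$, every algorithm has $R(n)\ge K/24$ on some instance.*

*Proof.* Take $v(\mathcal S,\pi)=\sum_{k\in\mathcal S}\pi_k$ and $p=K/(8bn)$. Choose a uniformly random set of $b$ good workers with Bernoulli$(p)$ performance. All others have performance zero. The best team earns $K/8$ in expectation over the $n$ tasks.

Let $o$ be a uniformly random good worker, and let $N$ count its assignments. Let $N'$ be the same count when $o$ is instead given performance zero. Conditional on the other good workers, this second run is independent of the identity of $o$. Hence $\mathbb EN'\le nb/(K-b+1)$.

Couple the runs until a success of $o$ is first observed. That event has probability at most $p\,\mathbb EN'$, so

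$$\mathbb EN\le(1+np)\mathbb EN'\le\frac{n(b+K/8)}{K-b+1}\le\frac{2n}7.$$

The algorithm earns $bp\,\mathbb EN$ in expectation. Its average regret is thus at least $(1-1/e-2/7)K/8\ge K/24$. $\square$

### B. Comparison with UCBG

UCBG first tries every worker once. On a later task $i$, a worker with $N$ records and empirical mean $\tilde\pi_N$ has index $\min\{1,\tilde\pi_N+\mu\sqrt{\ln(i-1)/N}\}$. The algorithm runs greedy with these indices as performances. As in [1], let $\mu^2\ge3/2$.

**Theorem 4.** *For all sufficiently large $b$ and every multiple $K\ge8b$ of $b$, there is an instance on which UCBG has $R(n)=\Omega(Kb)$ at $n=\lfloor Kb/144\rfloor$.*

*Proof.* Let all performances be Bernoulli$(1/2)$. Fix a set $\mathcal O$ of $b$ workers, call the others decoys, and put $U=(b+2)/2$. Use the probabilistic coverage utility

$$v(\mathcal S,\pi)=U\Big[1-\Big(1-\frac{|\mathcal S\cap\mathcal O|}b\Big)\prod_{k\in\mathcal S\setminus\mathcal O}\Big(1-\frac{\pi_k}U\Big)\Big].$$

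The optimum is $f(\mathcal O)=U$. If at least $b$ decoys have index above $U/b=1/2+1/b$, greedy selects only decoys.

Let $r_N=\mu\sqrt{\ln(\max\{N,8\})/N}$. After initialization, the confidence width is at least $r_N$. Call a decoy persistent if $\tilde\pi_N\ge1/2-0.9r_N$ for every $N$ along its sample sequence. By Hoeffding's inequality, this fails with probability at most $\sum_{N\ge1}\max\{N,8\}^{-2}\le1/4$. A second application shows that at least $K/2$ decoys are persistent with probability at least $1-e^{-K/21}$.

A persistent decoy with $N\le b^2/36$ has index at least $\min\{1,1/2+0.17/\sqrt N\}>1/2+1/b$. Within $n$ tasks, at most $K/4$ workers exceed this count. So on the event above, every task after initialization uses only decoys. Each such task contributes regret

$$U\Big[\Big(1-\frac1{b+2}\Big)^b-\frac1e\Big]\ge\frac U{e(b+1)}\ge\frac1{2e}.$$

Any task contributes at least $-b$. Hence

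$$R(n)\ge(1-e^{-K/21})\frac{n-K/b}{2e}-K-nbe^{-K/21}=\Omega(Kb).\qquad\square$$

## VII. CONCLUSION

For independent workers and a fixed known utility satisfying (A1) and (A2), expected $(1-1/e)$-regret $O(K\log^52b)$ is achievable in polynomial time at every horizon. When $K\ge8b$, only the polylogarithmic factor can be improved. Utilities that vary along a sequence fixed in advance replace one factor $\log2b$ by $\log2n$. We leave open whether the logarithms can be removed, and whether a similar bound holds for correlated or adversarial workers.

## APPENDIX A
## PROOF OF LEMMA 1

We use Ville's inequality: a nonnegative supermartingale starting at one reaches $e^s$ with probability at most $e^{-s}$.

*1) Part (a):* The case $\phi(1)=0$ is trivial, so rescale to $\phi(1)=1$. Put $p=D(\phi)$, $\nu=(1-\gamma)p$ and $x=\gamma/(1-\nu)\le1$. Then

$$\mathbb E(\nu-\phi(Y_1))^2\le\nu^2-2\nu p+p\le p(1-\nu).$$

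Since $e^y\le1+y+y^2$ for $y\le1$,

$$\mathbb Ee^{x(\nu-\phi(Y_1))}\le1-x\gamma p+x^2p(1-\nu)=1.$$

Thus $\exp\big(x\sum_{l\le N}(\nu-\phi(Y_l))\big)$ is a supermartingale. If $Q_N(\phi)<\nu$, it exceeds $e^{xm(1-\nu)}=e^{\gamma m}$. This proves (a).

*2) Part (b):* Write $Y_l=q(U_l)$, with $q$ nonincreasing and the $U_l$ independent uniform variables on $[0,1]$. Let $Z(u)=|\{l\le N:U_l\le u\}|$ and

$$\zeta=\sup_{0\le u\le1}\max\big\{(1-\gamma)Z(u)-Nu,\ (1-\gamma)Nu-Z(u)\big\}.$$

A nonempty upper interval of $[0,1]$ with $D$-mass $u$ contains the point $1$ and either $Z(u)$ or $Z(u-)$ records. Its indicator therefore satisfies both inequalities in (b) with additive term $(m+\zeta)/(m+N)$. Every $\phi\in\mathcal M$ is an average of such indicators and the zero function. Hence $\xi_N\le2(m+\zeta)/(m+N)$.

Let $N'$ be an independent Poisson variable of mean $N$, and define $Z'$ from the first $N'$ uniforms. Then $Z'$ is a Poisson process of rate $N$. Since $e^{\gamma(1-\gamma)}-1\le\gamma$ and $\gamma(1-\gamma)\le1-e^{-\gamma}$, both

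$$e^{\gamma[(1-\gamma)Z'(u)-Nu]}\quad\text{and}\quad e^{\gamma[(1-\gamma)Nu-Z'(u)]}$$

are supermartingales in $u$.

We have $Z'\ge Z$ on $\{N'\ge N\}$ and $Z'\le Z$ on $\{N'\le N\}$. Each event is independent of $Z$. Each has probability at least $1/2$, since an integer Poisson mean is a median [14]. Ville's inequality now gives $\mathbb P(\zeta>s)\le4e^{-\gamma s}$. Thus $\mathbb E\zeta^2\le8/\gamma^2\le m^2$, and

$$(\mathbb E\xi_N^2)^{1/2}\le\frac{4m}{m+N}\le\frac{4m}{N+1}.$$

The last assertion of (b) follows from $(1-\gamma)^{-1}\le1+2\gamma\le2$. $\square$

## APPENDIX B
## PROOF OF LEMMA 2

Condition on $\mathcal G_{t-1}$ and omit the index $t$. The functions $\phi_k$ and values $g_k$ are now fixed, while this slot's discounts remain independent exponentials.

Apply Theorem 1 with $\mathcal A=\mathcal O\setminus\mathcal P_{t-1}$, $\Delta=\Delta_{t-1}$ and $c=1-3\eta$. Its hypotheses follow from (8) and $(b+j_{t-1})(b-j_{t-1})\le b^2$. Since $24\theta/(\kappa\Delta)\le48/(\kappa b)=\omega/4$, the variable

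$$X=\varphi_\theta(J)+\frac\omega4\sum_{o\in\mathcal A}g_o\mathbb 1_{\mathcal E_o}$$

has conditional mean at least $(1-3\eta)\theta$. It depends only on the discounts.

*1) The gain of the slot:* If $J>0$, let $k^*$ be the least index attaining $J$. This worker is a candidate for the slot, and its identity depends only on the discounts. Let $\mathcal X$ be the event that $J=0$ or that the conclusion of Lemma 1(a) holds for $k^*$ and $\phi_{k^*}$. Given the discounts, $\mathcal X$ has probability at least $1-e^{-L}=1-\eta$.

On $\mathcal X\cap\{J>0\}$, the score of $k^*$ is at least

$$(1-17\gamma_{k^*})g_{k^*}\ge(1-2\eta)(1-2\epsilon_{k^*})g_{k^*}=(1-2\eta)J. \tag{14}$$

If $\chi<M$, then $\lambda$ is the recruit's score and $z\le\chi$. If $\chi=M$, then $J\le\chi$. In either case, on $\mathcal X$,

$$\lambda\ge(1-2\eta)J-\chi,\qquad\varphi_\theta(\lambda)\ge(1-2\eta)\varphi_\theta(J)-\chi. \tag{15}$$

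*2) The reward for an optimal recruit:* On $\mathcal E_o$ we have $k^*=o$ and $J\ge g_o/3$. In particular, these events are disjoint. Suppose that $\mathcal X\cap\mathcal E_o$ occurs for some $o\in\mathcal A$.

If the recruit belongs to $\mathcal O$, then (15) gives $\omega\lambda\ge\omega g_o/4-\chi$.

Otherwise, the recruit is some $k\notin\mathcal O$. By Lemma 1(b), its score is at most

$$(1-15\gamma_k)g_k+\xi\le(1-\epsilon_k)g_k+\xi\le(1-3\eta)(1-3\epsilon_o)g_o+\xi.$$

Comparison with (14) yields

$$\xi+z\ge(\epsilon_o+\eta-5\eta\epsilon_o)g_o\ge(\epsilon_o+\eta)g_o/2.$$

Since $g_o\le M$, the last quantity also bounds $\chi$ from below. Hence $\omega g_o/4\le\omega\chi/(\epsilon^*+\eta)$.

Combining the two cases with (15) gives

$$\varphi_\theta(\lambda)+\omega\lambda I+(B-2)\chi\ge(1-2\eta)X\mathbb 1_{\mathcal X}.$$

This also holds outside $\mathcal X$, where the left side is nonnegative. Take expectations, first given the discounts and then over them. The right side has conditional mean at least $(1-\eta)(1-2\eta)(1-3\eta)\theta\ge(1-6\eta)\theta$. $\square$

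## REFERENCES

[1] P. Yang, N. Zhang, S. Zhang, K. Yang, L. Yu, and X. Shen, "Identifying the Most Valuable Workers in Fog-Assisted Spatial Crowdsourcing," *IEEE Internet Things J.*, 2017, doi: 10.1109/JIOT.2017.2726820.

[2] C. J. Quinn and V. Aggarwal, "Approximation Regret for Combinatorial Bandits via Feasible Linearizations," arXiv:2612.26992, 2026.

[3] Q. Wang and W. Chen, "Improving Regret Bounds for Combinatorial Semi-Bandits with Probabilistically Triggered Arms and Its Applications," in *Proc. NIPS*, 2017.

[4] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen, "Batch-Size Independent Regret Bounds for Combinatorial Semi-Bandits with Probabilistically Triggered Arms or Independent Arms," in *Proc. NeurIPS*, 2022.

[5] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial Multi-Armed Bandit with General Reward Functions," in *Proc. NIPS*, 2016.

[6] T. Hu and R. Ghuge, "Near-Optimal Regret Bounds for Monotone Stochastic Optimization under Semi-Bandit Feedback," arXiv:2610.17320, 2026.

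[7] I. Nikolaou and E. Terzi, "Efficient Online Submodular Maximization with Bandit Feedback," arXiv:2611.11808, 2026.

[8] M. Streeter and D. Golovin, "An Online Algorithm for Maximizing Submodular Functions," in *Proc. NIPS*, 2008.

[9] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause, "Lazier Than Lazy Greedy," in *Proc. AAAI*, 2015.

[10] Y. Zhu and R. Nowak, "On Regret with Multiple Best Arms," in *Proc. NeurIPS*, 2020.

[11] G. Aggarwal, G. Goel, C. Karande, and A. Mehta, "Online Vertex-Weighted Bipartite Matching and Single-Bid Budgeted Allocations," in *Proc. SODA*, 2011.

[12] C. Riou and J. Honda, "Bandit Algorithms Based on Thompson Sampling for Bounded Reward Distributions," in *Proc. ALT*, 2020.

[13] M. Conforti and G. Cornuéjols, "Submodular Set Functions, Matroids and the Greedy Algorithm: Tight Worst-Case Bounds and Some Generalizations of the Rado–Edmonds Theorem," *Discrete Appl. Math.*, vol. 7, no. 3, pp. 251–274, 1984.

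[14] K. P. Choi, "On the Medians of Gamma Distributions and an Equation of Ramanujan," *Proc. Amer. Math. Soc.*, vol. 121, no. 1, pp. 245–251, 1994.
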